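\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Proactive DP by Pairing: A Short Proof of the Closed-Form Guarantee for DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of the proactive DP framework of van Dijk, Nguyen, Nguyen, Nguyen and Nguyen. Under five side conditions, that theorem guarantees $(\epsilon,\delta)$-DP for DP-SGD with noise $\sigma=\sqrt{2(\epsilon+\ln(1/\delta))/\epsilon}$ when $k$ epochs are spread over $T\geq\gamma\theta^2k^2/\epsilon$ rounds. Here $\theta$ is the ratio of the largest to the mean sample size, and $\gamma>2$ is defined implicitly. We bound the moments of the privacy loss by one application of Jensen's inequality to a random pairing of Bernoulli variables. This leaves no error term to estimate. The proof is self-contained and gives more: $T\geq 2\theta k^2/\epsilon$ suffices, and none of the side conditions is needed. We also show that the constant $2$ in this condition cannot be replaced by a constant below $1$.
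\end{abstract}

\section{Introduction}

DP-SGD \cite{abadi} makes stochastic gradient descent differentially private by sampling a mini-batch, clipping its gradients to norm $C$, and perturbing their sum with Gaussian noise of standard deviation $C\sigma$. Its privacy is usually computed by a numerical accountant. Van Dijk et al.\ \cite{proactive} proposed to fix the parameters in advance from a closed formula. Their main theorem says that
\begin{equation}\label{eq:sigma}
\sigma=\sqrt{2(\epsilon+\ln(1/\delta))/\epsilon}
\end{equation}
gives $(\epsilon,\delta)$-DP once the number of rounds $T$ exceeds roughly $2k^2/\epsilon$, where $k$ is the number of epochs.

Their proof refines the moment accountant of Abadi et al.\ \cite{abadi}. It expands a moment of the privacy loss in powers of the sampling rate, makes the remainder explicit, and carries that remainder through two intermediate theorems. Most of its length, and all of the side conditions, come from the remainder. We avoid the expansion:

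\begin{itemize}
\item We bound the $\lambda$-th moment of one round with sampling rate $q$, for odd $\lambda$, by
\begin{equation}\label{eq:intro}
\bigl(1+q^2(e^{\lambda/\sigma^2}-1)\bigr)^{(\lambda+1)/2}.
\end{equation}
This holds for all $q$ and $\sigma$. The proof applies Hoeffding's averaging argument for $U$-statistics \cite{hoeffding}. The opposite order of the two adjacent data sets is handled by a reflection due to Mironov, Talwar and Zhang \cite{mtz}. Both arguments take a few lines and are given in full.

\item We deduce that (\ref{eq:sigma}) gives $(\epsilon,\delta)$-DP whenever the squared sampling rates sum to at most $\epsilon/2$. The main theorem of \cite{proactive} follows in one line. The only facts we use without proof are Jensen's inequality and the moment generating function of a Gaussian.

\item We show by an explicit test that the resulting condition $T\geq 2k^2/\epsilon$ for constant sample sizes is tight up to a factor $2$.
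\end{itemize}

\noindent{\bf Outline:} Section \ref{sec:dpsgd} fixes the model. Section \ref{sec:main} recalls the theorem of \cite{proactive} and states our results, and Section \ref{sec:related} compares our proof with earlier ones. The complete proof of the main theorem is Appendix \ref{app:dp}. Appendix \ref{app:tight} treats tightness and is not needed for that proof.

\section{Differentially Private SGD (DP-SGD)}\label{sec:dpsgd}

\subsection{$(\epsilon,\delta)$-Differential Privacy}

As in \cite{abadi,proactive}, two data sets are adjacent if one is obtained from the other by adding a single record.

\begin{definition}[\cite{dwork}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
\[
\Pr[\mathcal M(d)\in S]\leq e^\epsilon\Pr[\mathcal M(d')\in S]+\delta
\]
for every measurable set $S$ and every ordered pair $(d,d')$ of adjacent data sets.
\end{definition}

\subsection{DP-SGD}

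The public parameters are the nominal data set size $N$, the clipping constant $C$, the noise multiplier $\sigma$, and sample sizes $s_0,\ldots,s_{T-1}\in(0,N]$. Put $q_i=s_i/N$ and $[x]_C=x/\max\{1,\|x\|/C\}$. In round $i$, a client with data set $d$ and loss function $f$ does the following.

\begin{enumerate}
\item It receives a model $\hat w_i$ from the server.
\item It puts each record of $d$ into the batch $J_i$ independently with probability $q_i$.
\item It draws fresh noise $n_i\sim\mathcal N(0,C^2\sigma^2\mathbf I)$ and releases
\[
U_i=\sum_{\xi\in J_i}g_i(\xi)+n_i,\qquad\text{where } g_i(\xi)=[\nabla f(\hat w_i,\xi)]_C .
\]
\end{enumerate}

The output of the mechanism is $(U_0,\ldots,U_{T-1})$. Step 2 is Poisson sampling, which is the sampling assumed in \cite{proactive}; see the footnotes to Section 3.2 and to the proof of Lemma B.3 there. Appendix \ref{app:tight} shows that the theorem would be false for batches of fixed size.

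Let $\mathtt{aux}$ collect everything external to the client, such as the initial model and the data and coins of other clients. It is independent of the client's coins and noise, and its law does not depend on $d$. All we use about $g_i(\xi)$ is that it has norm at most $C$ and is a measurable function of $\xi$, $\mathtt{aux}$ and $U_0,\ldots,U_{i-1}$. The proof therefore also covers the asynchronous variant of \cite{proactive}, under the assumption implicit in the analysis there that an extra record leaves the other summands of its round unchanged.

We measure the amount of computation and the variation of the sample sizes by
\[
K=\sum_{i=0}^{T-1}s_i,\qquad k=\frac KN,\qquad \theta=\frac{\max_i s_i}{K/T}\geq 1 .
\]

\section{Simplified Moment Accountant Method}\label{sec:main}

The theorem we set out to prove is the following.

\begin{theorem}[{van Dijk et al.\ \cite[Theorem 3.1]{proactive}}]\label{thm:main}
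Let $\sigma$ be given by (\ref{eq:sigma}), and suppose that
\begin{equation}\label{eq:side}
\delta\leq 1/N,\quad \epsilon<0.5,\quad N\geq 10000,\quad \theta\leq 6.85,\quad (2/e)^2k^2\geq 1/2+\ln(1/\delta).
\end{equation}
With $\bar\alpha=\epsilon/(\gamma k)$, let $\gamma$ be the least solution\footnote{As in \cite[Appendix B.3]{proactive}, solutions are taken in the range $0<\bar\alpha<1$, $\sigma(1-\bar\alpha)>2e\sqrt{\bar\alpha}$, where all denominators are positive.} of
\begin{equation}\label{eq:gamma}
\gamma\geq\frac{2}{1-\bar\alpha}+\frac{2^4\bar\alpha}{1-\bar\alpha}
\left(\frac{\sigma}{(1-\sqrt{\bar\alpha})^2}+\frac{1}{\sigma(1-\bar\alpha)-2e\sqrt{\bar\alpha}}\,\frac{e^3}{\sigma}\right)e^{3/\sigma^2}.
\end{equation}
Then DP-SGD is $(\epsilon,\delta)$-DP provided that
\begin{equation}\label{eq:minT}
T\geq\gamma\theta^2k^2/\epsilon .
\end{equation}
\end{theorem}

The statement raises three questions. [Q1] Is there a direct proof, and does it need (\ref{eq:side}) and (\ref{eq:gamma})? [Q2] How far from tight is the condition such a proof gives? [Q3] What changes when one selects parameters?

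\subsection{Main Contribution: Short Analysis}

We answer [Q1] by proving a stronger statement.

\begin{theorem}\label{thm:general}
Let $\epsilon>0$ and $0<\delta<1$. DP-SGD is $(\epsilon,\delta)$-DP if
\[
\sigma\geq\sqrt{2(\epsilon+\ln(1/\delta))/\epsilon}\qquad\text{and}\qquad\sum_{i=0}^{T-1}q_i^2\leq\frac\epsilon2 .
\]
\end{theorem}

The second condition holds as soon as $T\geq2\theta k^2/\epsilon$, which is implied by (\ref{eq:minT}).

The idea of the proof is as follows. The $\lambda$-th moment of one round is an exponential moment of the number of pairs of heads among $\lambda+1$ coins of bias $q$. These pairs overlap, so they are dependent. However, the count over all pairs equals $\lambda$ times the average count over a random partition of the coins into disjoint pairs. Jensen's inequality lets us fix the partition. What remains is $(\lambda+1)/2$ independent events of probability $q^2$, and this gives (\ref{eq:intro}). Multiplying over the rounds and taking $\lambda\approx\sigma^2$ yields exactly (\ref{eq:sigma}).

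\subsection{Main Contribution: Tightness}

The next theorem answers [Q2].

\begin{theorem}\label{thm:tight}
For all $\epsilon>0$ and $0<c<1$ there is a $\delta_0>0$ with the following property. If $0<\delta<\delta_0$, $\sigma$ is given by (\ref{eq:sigma}), $k\geq1$ and $T\leq ck^2/\epsilon$, then DP-SGD fails to be $(\epsilon,\delta)$-DP for some loss function.
\end{theorem}

So the threshold $2k^2/\epsilon$ for constant sample sizes cannot be divided by a constant larger than $2$, even under (\ref{eq:side}). The corresponding factor in \cite[Theorem 3.2]{proactive} is $2\gamma\approx4$, derived from the central limit theorem of \cite{drs}.

\subsection{Consequence for the DP Calculator}

For [Q3], suppose that $\sigma>\sqrt2$, $\delta$, $N$ and $k$ are given. The calculator of \cite{proactive} finds $\gamma$ by iteration and checks side conditions. By Theorem \ref{thm:general}, one may instead take
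\[
\epsilon=\frac{2\ln(1/\delta)}{\sigma^2-2}\qquad\text{and any constant sample size}\qquad s\leq\frac{\epsilon N}{2k}.
\]
For example, the three settings in \cite[Appendix D.4]{proactive} have $(N,k,\epsilon)$ equal to $(10000,5,0.0497)$, $(60000,6,0.1521)$ and $(50000,7,0.5253)$. The sample sizes certified there are $26$, $288$ and $406$. The formula above certifies $49$, $760$ and $1876$.

\section{Related Work}\label{sec:related}

Multiplying moments over rounds and finishing with a tail bound is the method of Abadi et al.\ \cite{abadi}, later formulated as R\'enyi DP \cite{mironov}. We keep this outline. Analyses of this kind differ in how they bound the moment of a single round.

Lemma 3 of \cite{abadi} bounds its logarithm by $q^2\lambda(\lambda+1)/((1-q)\sigma^2)+O(q^3\lambda^3/\sigma^3)$. The only earlier proof of Theorem \ref{thm:main} that we know is the one in \cite{proactive}. It imports the termwise estimates behind that lemma, sums them as two geometric series (Lemma B.3), and absorbs the resulting cubic term by means of auxiliary parameters (Theorems B.2 and B.4).\footnote{One step in the proof of Lemma B.3 there uses $\lambda qe^{\lambda/(2\sigma^2)}\leq\sqrt{\lambda q}$. The hypotheses of that lemma do not imply this inequality: take $\sigma=10$, $\lambda=100$ and $q=1/(10e)$. The present proof does not depend on that step.} For odd $\lambda\leq\sigma^2$, our Lemma \ref{lem:main} gives $q^2\lambda(\lambda+1)/\sigma^2$ with no cubic term, so these stages disappear.

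The closest other work is that of Mironov, Talwar and Zhang \cite{mtz}, which builds on Bun, Dwork, Rothblum and Steinke \cite{tcdp}. By splitting an integral and distinguishing cases, they obtain $2q^2\lambda(\lambda+1)/\sigma^2$ for $q\leq1/5$ and $\sigma\geq4$, under two further restrictions on $\lambda$. The extra factor $2$ matters here. With $\sum_iq_i^2$ near $\epsilon/2$, it makes the usual tail bound give only about $\sqrt\delta$ in place of $\delta$. The first inequality of Lemma \ref{lem:main} and the reflection that proves it are from \cite[Section 3.1]{mtz}; we only replace their derivative computation by a geometric sum, which is possible at integer orders. The binomial formula (\ref{eq:binomial}) is also known \cite{mtz,tf,zw}. Bounds for general subsampled mechanisms appear in \cite{wbk,zw,steinke}.

Writing a sum over pairs as an average of sums of independent terms, and then using convexity, is due to Hoeffding \cite[Section 5]{hoeffding}. We have not seen it applied to the moment accountant. The resulting inequality can also be read as a special case of Nelson's hypercontractive inequality \cite{nelson} from $L^2$ to $L^{\lambda+1}$, which we do not use.

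Recent work treats other sampling schemes. It includes closed-form guarantees for random allocation \cite{vde,evd} and R\'enyi bounds for batches of fixed size \cite{bok}.

\section{Conclusion}

The closed formula of proactive DP follows from one moment inequality, proved by pairing and reflection. Apart from the formula itself, the only hypothesis needed is $\sum_iq_i^2\leq\epsilon/2$. For constant sample sizes, the best universal constant in front of $k^2/\epsilon$ lies between $1$ and $2$. We have not determined it.

\appendix

\section{Differential Privacy Proofs}\label{app:dp}

We bound the moment of one round, compose the rounds to obtain Theorem \ref{thm:general}, and deduce Theorem \ref{thm:main}.

\subsection{Definitions and Main Lemma}

For positive probability densities $P$ and $Q$, we call
\[
A_\lambda(P\|Q)=\int P^{\lambda+1}Q^{-\lambda}
\]
the $\lambda$-th moment. (In \cite{abadi,proactive} this name is used for its logarithm.)

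\begin{lemma}\label{lem:main}
Let $\mu_0$ and $\mu_1$ be the densities of $\mathcal N(m,\mathbf I)$ and $\mathcal N(m+z,\mathbf I)$, and let $\mu=(1-q)\mu_0+q\mu_1$ with $0\leq q\leq1$. For every odd positive integer $\lambda$,
\[
A_\lambda(\mu_0\|\mu)\ \leq\ A_\lambda(\mu\|\mu_0)\ \leq\ \bigl(1+q^2(e^{\lambda\|z\|^2}-1)\bigr)^{(\lambda+1)/2}.
\]
If $\lambda\|z\|^2\leq1$, the right-hand side is at most $\exp\bigl(\lambda(\lambda+1)q^2\|z\|^2\bigr)$.
\end{lemma}

\noindent{\bf Proof.} By translation we may take $m=0$. Put
\[
t(x)=\frac{\mu_1(x)}{\mu_0(x)}=e^{\langle x,z\rangle-\|z\|^2/2},\qquad R=\frac{\mu}{\mu_0}=1-q+qt .
\]
Then $A_\lambda(\mu\|\mu_0)=\int\mu_0R^{\lambda+1}$ and $A_\lambda(\mu_0\|\mu)=\int\mu_0R^{-\lambda}$. The Gaussian moment generating function gives $\int\mu_0t^j=e^{\|z\|^2j(j-1)/2}$ for every integer $j$. Since $R$ lies between $1$ and $t$, all integrals below converge absolutely.

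\medskip\noindent{\bf Pairing (second inequality):} Let $b_0,\ldots,b_\lambda$ be independent Bernoulli variables with mean $q$, and let $B$ be their sum. Then $R^{\lambda+1}=\E\,t^B$ and $B(B-1)/2=\sum_{j<l}b_jb_l$, so
\begin{equation}\label{eq:binomial}
A_\lambda(\mu\|\mu_0)=\E\exp\Bigl(\|z\|^2\sum_{j<l}b_jb_l\Bigr).
\end{equation}
Let $\Pi$ be a uniformly random partition of $\{0,\ldots,\lambda\}$ into $(\lambda+1)/2$ pairs, independent of the $b_j$. The partner of an index is uniform among the other $\lambda$ indices, so each pair belongs to $\Pi$ with probability $1/\lambda$. Hence
\[
\sum_{j<l}b_jb_l=\E_\Pi\Bigl[\lambda\sum_{\{j,l\}\in\Pi}b_jb_l\Bigr].
\]
For fixed $\Pi$, the products $b_jb_l$ with $\{j,l\}\in\Pi$ are independent Bernoulli variables with mean $q^2$. Jensen's inequality therefore gives
\[
A_\lambda(\mu\|\mu_0)\leq\E_\Pi\,\E\exp\Bigl(\lambda\|z\|^2\sum_{\{j,l\}\in\Pi}b_jb_l\Bigr)
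=\bigl(1+q^2(e^{\lambda\|z\|^2}-1)\bigr)^{(\lambda+1)/2}.
\]
The last claim of the lemma follows from $1+y\leq e^y$ and from $e^y-1\leq2y$ for $0\leq y\leq1$.

\medskip\noindent{\bf Reflection (first inequality, after \cite{mtz}):} For $r>0$ we have
\[
r^{\lambda+1}-r^{-\lambda}=(r-1)H(r),\qquad\text{where } H(r)=1+\sum_{j=1}^\lambda(r^j+r^{-j}).
\]
The function $H$ satisfies $H(r)=H(1/r)$ and increases on $[1,\infty)$. The reflection $x\mapsto z-x$ exchanges $\mu_0$ and $\mu_1$, so it turns $t$ into $1/t$ and $R$ into $\tilde R=1-q+q/t$. Using $\mu_0\cdot(R-1)=q(\mu_1-\mu_0)$ and reflecting $\{t<1\}$ onto $\{t>1\}$, we get
\[
A_\lambda(\mu\|\mu_0)-A_\lambda(\mu_0\|\mu)=q\int(\mu_1-\mu_0)H(R)
=q\int_{t>1}(\mu_1-\mu_0)\bigl(H(R)-H(1/\tilde R)\bigr).
\]
The numbers $1/\tilde R$ and $R$ are the harmonic and arithmetic means of $1$ and $t$ with weights $1-q$ and $q$. On $\{t>1\}$ we thus have $1\leq1/\tilde R\leq R$ and $\mu_1>\mu_0$, so the last integrand is nonnegative. \qed

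\subsection{Proof of Theorem \ref{thm:general}}

Put $v=2+2\ln(1/\delta)/\epsilon$, so that $2<v\leq\sigma^2$. Let $\lambda$ be the largest odd integer not exceeding $v$. Then $\lambda\geq1$ and $0\leq v-\lambda<2$.

Let $d'=d\cup\{\xi\}$. Fix $\mathtt{aux}$ and the sampling coins of the records of $d$ in all rounds. These have the same law under $d$ and $d'$, so it suffices to prove the two DP inequalities conditionally on them and then average. Divide all updates by $C\sigma$, and let $P$ and $P'$ be the conditional densities of the rescaled output under $d$ and $d'$.

\medskip\noindent{\bf Composition:} Given the earlier updates, the update of round $i$ has law
\[
\mathcal N(m,\mathbf I)\ \text{ under } d,\qquad (1-q_i)\,\mathcal N(m,\mathbf I)+q_i\,\mathcal N(m+z,\mathbf I)\ \text{ under } d'.
\]
Here $m$ is the rescaled sum over the sampled records of $d$, and $z=g_i(\xi)/(C\sigma)$. Both are determined by the earlier updates, and $\|z\|^2\leq1/v\leq1/\lambda$. By Lemma \ref{lem:main}, both moments of this pair of laws are at most $\exp(\lambda(\lambda+1)q_i^2/v)$, whatever the earlier updates are. The densities $P$ and $P'$ are the products of these conditional densities. Integrating out the rounds from last to first gives
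\begin{equation}\label{eq:composed}
\max\{A_\lambda(P\|P'),A_\lambda(P'\|P)\}\leq\exp\Bigl(\frac{\lambda(\lambda+1)}{v}\sum_iq_i^2\Bigr)\leq\exp\Bigl(\frac{\epsilon\lambda(\lambda+1)}{2v}\Bigr).
\end{equation}

\medskip\noindent{\bf Tail bound:} We have $P\leq e^\epsilon P'+e^{-\lambda\epsilon}P^{\lambda+1}(P')^{-\lambda}$ pointwise, because the second term exceeds $P$ wherever $P>e^\epsilon P'$. Integrating over a set $S$ gives
\[
P(S)\leq e^\epsilon P'(S)+e^{-\lambda\epsilon}A_\lambda(P\|P').
\]
By (\ref{eq:composed}), the logarithm of the last term is at most
\[
\frac{\epsilon\lambda(\lambda+1)}{2v}-\lambda\epsilon
=\frac\epsilon2\Bigl(\frac{(v-\lambda)^2+\lambda}{v}-v\Bigr)
\leq\frac\epsilon2(2-v)=\ln\delta ,
\]
where we used $(v-\lambda)^2+\lambda\leq2(v-\lambda)+2\lambda=2v$. The same argument applies with $P$ and $P'$ exchanged. \qed

\subsection{Proof of the Main Theorem}

In (\ref{eq:gamma}) the first term on the right exceeds $2$ and the second is positive, so $\gamma>2$. Since $\max_iq_i=\theta k/T$, $\sum_iq_i=k$ and $\theta\geq1$, condition (\ref{eq:minT}) gives
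\[
\sum_iq_i^2\leq\frac{\theta k^2}{T}\leq\frac{\epsilon}{\gamma\theta}\leq\frac\epsilon2 .
\]
Theorem \ref{thm:general} now yields Theorem \ref{thm:main}. \qed

\medskip\noindent{\bf Remark on the General Version:} We did not use (\ref{eq:side}), and $\sigma$ may exceed (\ref{eq:sigma}). The same line therefore proves \cite[Theorem B.4]{proactive}, without the first two of its four requirements.

\section{Tightness Analysis}\label{app:tight}

\noindent{\bf Proof of Theorem \ref{thm:tight}.} Take a one-dimensional model and a loss that is linear in the model, with slope $0$ for the records of $d$ and slope $C$ for the extra record of $d'$. Let $Y$ be the number of rounds in which the extra record is sampled, divided by $k$. Then $\E Y=1$ and $\E Y^2\leq1+1/k\leq2$.

The noise in $\sum_iU_i/C$ has variance $\sigma^2T\leq\sigma^2ck^2/\epsilon$. Add independent centered Gaussian noise to raise this variance to $\sigma^2ck^2/\epsilon$, and rescale it to $1$. The resulting statistic $X$ is distributed as $Z$ under $d$ and as $Z+\eta Y$ under $d'$, where $Z$ is standard normal and independent of $Y$, and $\eta=\sqrt{\epsilon/c}/\sigma$. If DP-SGD were $(\epsilon,\delta)$-DP, then so would be $X$, by conditioning on the added noise.

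By Jensen's inequality, the ratio of the two densities of $X$ at $x$ satisfies
\[
\E\exp(\eta Yx-\eta^2Y^2/2)\geq\exp(\eta x-\eta^2).
\]
Choose $\beta>1$ with $\beta^2c<1$, and put $x_0=\beta\epsilon/\eta+\eta$. On $S=[x_0,x_0+1]$ the ratio is at least $e^{\beta\epsilon}$, so
\[
\Pr\nolimits_{d'}[X\in S]-e^\epsilon\Pr\nolimits_d[X\in S]\geq\frac{e^{\beta\epsilon}-e^\epsilon}{\sqrt{2\pi}}\,e^{-(x_0+1)^2/2}.
\]
The right-hand side depends only on $\epsilon$, $c$, $\beta$ and $\delta$. As $\delta\to0$ we have $\eta\to0$ and
\[
\frac{(x_0+1)^2}{2}\sim\frac{\beta^2\epsilon^2}{2\eta^2}=\beta^2c\,(\epsilon+\ln(1/\delta)).
\]
The lower bound is therefore $\delta^{\beta^2c+o(1)}$, which exceeds $\delta$ for all sufficiently small $\delta$. \qed

\medskip\noindent{\bf Remark on the Side Conditions:} Fix $\epsilon<0.5$ and $c>0$, and take $s_i=1$, $\delta=1/N$ and $T=\lceil\epsilon N^2/c\rceil$. Then $k=T/N$ and $T\leq ck^2/\epsilon$. As $N\to\infty$, the conditions (\ref{eq:side}) eventually hold, $T\epsilon/k^2\to c$, and $\gamma\to2$ because $\sigma/k\to0$. So for $c<1$ the failure in Theorem \ref{thm:tight} occurs within the range (\ref{eq:side}).

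\medskip\noindent{\bf Remark on Batches of Fixed Size:} Suppose instead that batch $i$ is a uniform subset of exactly $s_i<N$ records, with $|d'|=N$. Give the records of $d$ slope $-C$ and the extra record slope $C$, and use the statistic $K+\sum_iU_i/C$. This doubles $\eta$ in the proof above, so privacy fails for every $c<4$. For $c=3$ and large $N$, the parameters of the previous remark satisfy both (\ref{eq:side}) and (\ref{eq:minT}). Theorem \ref{thm:main} is thus false for batches of fixed size, which is why we read it with Poisson sampling, as its authors specify.

\end{document}
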